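\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\conas}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\conp}{\stackrel{p}{\longrightarrow}}

\begin{document}
\title{How Many Moments Does the Stratified\\ Combinatorial Central Limit Theorem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The combinatorial central limit theorem of \cite{T24} covers sums of products of two scores over $n$ units, in arbitrary strata of size at least two, when both scores have $4+\delta$ bounded moments and the variance is at least of order $n$. We show how far this can be improved. Under bounded $p$th and $q$th empirical moments, $2<p\le q<\infty$, and the same variance condition, we find the worst-case Kolmogorov error, up to constants, for every such stratification. It vanishes if and only if the smallest stratum size $m$ satisfies $m/n^{1+q/p-q/2}\to\infty$. With exactly four moments it is of order $m^{-1/2}$, however large $n$ is. For i.i.d.\ data and non-random strata we find a second sharp threshold, which governs almost sure convergence. If the two scores are also independent, two moments suffice for convergence in probability. Independent Student $t_2$ scores in strata of size $n^\alpha$, $0<\alpha\le1$, give instead a normal limit with variance $1/(1+2\alpha-\alpha^2)$.
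\begin{description}
\item[Keywords:] Berry--Esseen lower bound, combinatorial central limit theorem, heavy tails, randomization inference, stratification.
\end{description}
\end{abstract}

\section{Introduction}
Many tests for stratified experiments are based on a sum $\sum_i b_ic_{\pi(i)}$. Here $b$ scores the responses, $c$ scores the treatment or the instrument, and $\pi$ permutes the units at random within strata \citep[see, e.g.,][]{IR05}. Critical values usually come from a normal approximation. For one stratum this is justified by the combinatorial central limit theorem (CLT) of \cite{H51}, \cite{M56} and \cite{Ha61}, and $2+\delta$ bounded moments of each score are enough.

\cite{T24} proves a Lindeberg-type CLT for any number of strata of any sizes. When it is expressed through moments of the whole population, as in Corollary 2.3(a) and Proposition 4.1(a) of that paper, it asks for $4+\delta$ moments. Stratification thus appears to double the number of moments required. We ask whether this cost is real, which designs incur it, and whether it disappears for randomly sampled data.

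Our main result gives matching lower and upper bounds on the worst-case error of the normal approximation, for each stratification, under bounded moments of orders $p,q>2$ and a variance at least of order $n$. It shows that $\delta$ cannot be removed: with four moments, one stratum of bounded size is enough to destroy the CLT. We then turn to i.i.d.\ data. For $\sqrt n$ strata of size $\sqrt n$, the motivating example of \cite{T24}, and $p$ moments of each score, there are three different answers.
\begin{enumerate}[label=(\roman*)]
\item The CLT holds for all finite populations satisfying the variance condition if and only if $p>3$.
\item It holds almost surely, for all nondegenerate i.i.d.\ data and all non-random designs with strata of this order, if and only if $p\ge8/3$.
\item It holds in probability with $p=2$ if, in addition, the two scores are independent. For Student $t_2$ scores the limit is $\mathcal N(0,4/7)$.
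\end{enumerate}

Earlier CLTs with many strata include those of \cite{BF84}, \cite{LY20} and \cite{DT24}. The closest later work is \cite{TYD25}, who extend the Berry--Esseen inequality of \cite{B84} to all stratifications. Their inequality and the truncation argument of \cite{F14} supply our upper bound when no stratum is a pair. For matched pairs their inequality can miss the true order, and we improve on it. To our knowledge the lower bounds, the almost sure threshold, and the dependence of the limiting variance on the stratum size are new.

Several of the mechanisms are familiar from sums of independent variables. See \cite{HB84} for lower bounds on the error of normal approximation, \cite{KS12} for fourth-order accuracy of weighted sums, and \cite{HR47} and \cite{E49} for the extra moments that almost sure convergence requires of triangular arrays. Nonstandard normalizations of sample correlations under infinite variance appear in \cite{DR85}.

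Section \ref{sec:main} treats finite populations and Section \ref{sec:iid} treats i.i.d.\ data. Section \ref{sec:iv} draws the consequences for tests with instrumental variables (IVs). Proofs are in the appendix.

\section{Main result}\label{sec:main}
The units $1,\dots,n$ are partitioned into strata $G_1,\dots,G_S$ of sizes $n_s\ge2$. Let $\pi$ be uniform on the permutations that map each stratum to itself. We write $P^\pi$, $\E_\pi$ and $\V_\pi$ for probability, expectation and variance over $\pi$ alone. Unit $i$ has real scores $b_i$ and $c_i$, whose deviations from their stratum means are $\tilde b_i$ and $\tilde c_i$. Define
\begin{equation}\label{eq:T}
\sigma_n^2\equiv\sum_{s=1}^S\frac1{n_s-1}\Big(\sum_{i\in G_s}\tilde b_i^2\Big)\Big(\sum_{j\in G_s}\tilde c_j^2\Big),
\qquad T^\pi\equiv\frac1{\sigma_n}\sum_{i=1}^n\tilde b_i\tilde c_{\pi(i)}.
\end{equation}
Then $T^\pi$ has mean $0$ and variance $1$. Let $\Phi$ be the standard normal distribution function and put $\Delta_n\equiv\sup_t|P^\pi(T^\pi\le t)-\Phi(t)|$, with $\Delta_n\equiv1$ if $\sigma_n=0$.

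Fix $2<p\le q<\infty$, $M\ge2$ and $0<\lambda\le1/5$. The ordering of $p$ and $q$ is no restriction, because $\pi^{-1}$ has the same law as $\pi$. For a given stratification, let $\Delta_n^*$ be the supremum of $\Delta_n$ over all scores such that
\begin{equation}\label{eq:class}
n^{-1}\sum_{i=1}^n|b_i|^p\le M,\qquad n^{-1}\sum_{i=1}^n|c_i|^q\le M,\qquad \sigma_n^2\ge\lambda n.
\end{equation}
Corollary 2.3(a) of \cite{T24} gives $\Delta_n^*\to0$ when $p=q>4$. To describe the effect of a stratum of size $m$, put
\[
\kappa_n(m)\equiv n^{1/p-1/2}(n/m)^{1/q}
\]
and
\begin{equation}\label{eq:R}
R_n(m)\equiv
\begin{cases}
\kappa_n(2)^4+n^{-1/2}, & m=2,\\[2pt]
\kappa_n(m)^{\min\{q,3\}}, & m\ge3,\ p\le3,\\[2pt]
\min\big\{\kappa_n(m)^{p/(p-2)},\ n^{-1/2}(n/m)^{(3/p+3/q-1)_+}\big\}, & m\ge3,\ p>3.
\end{cases}
\end{equation}

\begin{theorem}[Worst-case error for every stratification]\label{thm:main}
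There are constants $0<C_1\le C_2<\infty$, depending only on $p,q,M,\lambda$, such that for every $n$ and every stratification with all $n_s\ge2$,
\[
C_1\min\Big\{1,\max_sR_n(n_s)\Big\}\le\Delta_n^*\le C_2\min\Big\{1,\max_sR_n(n_s)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:clt}
Consider any sequence of stratifications, with smallest stratum size $m_n\ge2$. Then $\Delta_n^*\to0$ if and only if $\kappa_n(m_n)\to0$, that is, if and only if
\begin{equation}\label{eq:thr1}
m_n/n^{1+q/p-q/2}\to\infty.
\end{equation}
In particular, $\Delta_n^*\to0$ for all sequences of stratifications if and only if $1/p+1/q<1/2$.
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item If $p=q=4$, then $\kappa_n(m)=m^{-1/4}$, and $\Delta_n^*$ is of exact order $(\min_sn_s)^{-1/2}$. With four moments the guarantee is therefore no better than for a sample consisting of the smallest stratum alone.
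\item For $p=q>2$ and strata of a common order of size, the theorem gives the following thresholds.
\begin{center}
\begin{tabular}{lcc}\toprule
Stratum size & $\Delta_n^*\to0$ if and only if & $\Delta_n^*=O(n^{-1/2})$ if and only if\\\midrule
$2$ & $p>4$ & $p\ge16/3$\\
$3$ & $p>4$ & $p\ge6$\\
$n^\alpha$, $0<\alpha<1$ & $p>4-2\alpha$ & $p\ge6$\\
$n$ & $p>2$ & $p\ge3$\\\bottomrule
\end{tabular}
\end{center}
For strata of size $\sqrt n$, the order of $\Delta_n^*$ is $n^{-(p-3)/(2p-4)}$ when $3\le p\le4$, and $n^{-(p-3)/p}$ when $4\le p\le6$.
\item Pairs are special because their contributions are symmetric. For matched pairs and $4<p=q<6$, the third-moment bound of \cite{TYD25} has worst-case order $\kappa_n(2)^3$. The true order, $\kappa_n(2)^4+n^{-1/2}$, is smaller.
\item The restrictions $M\ge2$ and $\lambda\le1/5$ only ensure that \eqref{eq:class} admits our examples. The upper bound holds for all $M,\lambda>0$.
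\end{enumerate}
\end{remark}

\section{Relation to super population CLTs}\label{sec:iid}
The examples behind Theorem \ref{thm:main} place the large values of both scores in one stratum. Random sampling makes this unlikely, so fewer moments might suffice. In this section $(b_i,c_i)$, $i\ge1$, is an i.i.d.\ sequence, and neither coordinate is almost surely constant. A \emph{design} is a non-random sequence of stratifications of $\{1,\dots,n\}$, $n\ge2$. The strata may change freely with $n$.

We first consider almost sure convergence, the mode used by \cite{T24}.

\begin{theorem}[Almost sure threshold]\label{thm:as}
Let $2<p\le q<\infty$, and let $m_n$ be nondecreasing integers with $2\le m_n\le n$. Consider the condition
\begin{equation}\label{eq:thr2}
\liminf_{n\to\infty}\ m_n/n^{2/p+2/q-1}>0.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:thr2} holds and $\E|b_1|^p+\E|c_1|^q<\infty$, then $\Delta_n\conas0$ for every design with $\min_sn_s\ge m_n$.
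\item If \eqref{eq:thr2} fails, there are independent $b_1,c_1$ with $\E|b_1|^p+\E|c_1|^q<\infty$, and a design with $m_n\le n_s<2m_n$ for all $s$, such that $\limsup_n\Delta_n\ge1/4$ a.s.
\end{enumerate}
\end{theorem}

For convergence in probability with independent scores, stratification costs no moments. Just beyond finite variance, however, the size of the strata enters the limit law.

\begin{theorem}[Two moments and beyond]\label{thm:prob}
Suppose that $b_1$ and $c_1$ are independent.
\begin{enumerate}[label=(\alph*)]
\item If both have finite variance, then $\Delta_n\conp0$ for every design.
\item Suppose instead that, for some $A_1,A_2,\beta,\gamma>0$, as $x\to\infty$,
\[
\E[b_1^21(b_1^2\le x)]\sim A_1(\log x)^\beta,\qquad \E[c_1^21(c_1^2\le x)]\sim A_2(\log x)^\gamma.
\]
If the design satisfies $\max_s|\log n_s/\log n-\alpha|\to0$ for some $\alpha\in(0,1]$, then
\[
\sup_t\big|P^\pi(T^\pi\le t)-\Phi(t/\sqrt v)\big|\conp0,\qquad
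v\equiv\frac{P(U+V\le1)}{P(U+V\le1+\alpha)}<1.
\]
Here $U$ and $V$ are independent, with distribution functions $u^\beta$ and $u^\gamma$ on $[0,1]$.
\end{enumerate}
\end{theorem}

For Student $t_2$ scores, $\beta=\gamma=1$ and $v=1/(1+2\alpha-\alpha^2)$. The formula has a simple explanation. The statistic contains $n$ products $b_ic_j$, so squared products up to about $n$ determine its fluctuations. The variance $\sigma_n^2$ involves all $n^{1+\alpha}$ within-stratum products, so it also counts squared products up to about $n^{1+\alpha}$.

The threshold \eqref{eq:thr1} returns when the strata may depend on the data. All three thresholds can thus be seen in one family of laws.

\begin{corollary}\label{cor:student}
Let $b_1,c_1$ be independent Student $t_\nu$ variables with $\nu>2$. Let $0<\alpha<1$, and require all strata to have size at least $n^\alpha$.
\begin{enumerate}[label=(\alph*)]
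\item For every design, $\Delta_n\conp0$. The convergence is almost sure for every design if $\nu>4/(1+\alpha)$. It is not almost sure for some design if $\nu<4/(1+\alpha)$.
\item Allow the strata to depend on the scores. If $\nu>4-2\alpha$ and $\liminf_n\sigma_n^2/n>0$ a.s., then $\Delta_n\conas0$. If $\nu<4-2\alpha$, the strata can be chosen so that $\sigma_n^2/n\conp\infty$ and the permutation law of $T^\pi$ converges weakly, in probability, to a non-normal law.
\end{enumerate}
\end{corollary}

\section{Stratified randomization inference with IVs}\label{sec:iv}
\cite{IR05} test a hypothesized treatment effect by scoring the adjusted responses, scoring the randomized instrument, and summing the products. Under the null hypothesis their standardized statistic is $T^\pi$. By Corollary \ref{cor:clt}, when $\sigma_n^2\ge\lambda n$, the $4+\delta$ moments in Proposition 4.1(a) of \cite{T24} can be replaced by moments of orders $p$ and $q$ exactly when \eqref{eq:thr1} holds. On the other side of the threshold, the test can be as inaccurate as Chebyshev's inequality permits, even though every stratum grows.

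\begin{proposition}\label{prop:size}
Fix a critical value $z>1$ and a sequence of stratifications with smallest stratum size $m_n$. The supremum of $P^\pi(|T^\pi|>z)$ over the scores satisfying \eqref{eq:class} converges
\begin{enumerate}[label=(\alph*)]
\item to $2(1-\Phi(z))$ if $\kappa_n(m_n)\to0$;
\item to $1/z^2$ if $\kappa_n(m_n)\to\infty$ and $m_n\to\infty$.
\end{enumerate}
\end{proposition}

With $\sqrt n$ strata of size $\sqrt n$ and $p=q$, the nominal $5\%$ test therefore has worst-case asymptotic size $5\%$ for $p>3$, and about $26\%$ for $2<p<3$. Heavy tails can also make it conservative. With independent i.i.d.\ $t_2$ scores in the same design, Theorem \ref{thm:prob}(b) gives the limiting null rejection rate $2(1-\Phi(1.96\sqrt{7/4}))\approx0.95\%$. These distortions concern the normal critical value. The exact permutation test remains valid.

\appendix
\section{Preliminaries}
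We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the fixed parameters, and $A\asymp B$ if also $B\lesssim A$. Let $d(\xi)$ be the Kolmogorov distance from the law of $\xi$ under $P^\pi$ to $\mathcal N(0,1)$.

For arrays $x^s=(x_{ij})_{i,j\in G_s}$, put $W(x)\equiv\sum_ix_{i\pi(i)}-\E_\pi\sum_ix_{i\pi(i)}$. Let $\Pi$ center the rows and columns within each stratum. It is an orthogonal projection for the Frobenius norm $\|\cdot\|$, and it has norm at most $4$ on every $\ell^r$. Hoeffding's variance formula gives
\begin{equation}\label{eq:var}
\tau^2\equiv\V_\pi W(x)=\sum_s\frac{\|\Pi x^s\|^2}{n_s-1}\le2\sum_s\frac{\|x^s\|^2}{n_s}.
\end{equation}
If $x_{ij}=b_ic_j$, then $W(x)=\sigma_nT^\pi$. Theorem 1 of \cite{TYD25} states that, for an absolute constant $C$ and $\tau>0$,
\begin{equation}\label{eq:TYD}
d(W(x)/\tau)\le C\tau^{-3}\sum_sn_s^{-1}\sum_{i,j\in G_s}|(\Pi x)_{ij}|^3.
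\end{equation}

\begin{lemma}\label{lem:be}
\begin{enumerate}[label=(\alph*)]
\item If all $|x_{ij}|\le h$, then $d(W(x)/\tau)\lesssim h/\tau$.
\item If $\Pi x=x$ and $2<r\le3$, then $d(W(x)/\tau)\lesssim\tau^{-r}\sum_sn_s^{-1}\sum_{i,j\in G_s}|x_{ij}|^r$.
\item We have $\Delta_n\to0$ if $\liminf_n\sigma_n^2/n>0$ and, for every $\epsilon>0$,
\[
Z_n(\epsilon)\equiv\frac1n\sum_s\frac1{n_s}\sum_{i,j\in G_s}b_i^2c_j^2\,1(b_i^2c_j^2>\epsilon n)\to0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:var}, \eqref{eq:TYD} and $|(\Pi x)_{ij}|\le4h$.

For (b) we truncate as in \cite{F14}. Take $\tau=1$, call the right side $L$, and assume $L\le1/8$. Write $x=x'+x''$ with $x'_{ij}=x_{ij}1(|x_{ij}|\le1)$. The sum $\sum_ix'_{i\pi(i)}$ differs from $W(x)$ with probability at most $L$, and its mean is at most $L$ in absolute value. Since $\|\Pi x'\|^2=\|x\|^2-2\|x''\|^2+\|\Pi x''\|^2$ in each stratum, its variance lies in $[1-4L,1]$. Now apply \eqref{eq:TYD} to $x'$, using $\sum|(\Pi x')_{ij}|^3\le64\sum|x_{ij}|^r$. The changes of mean and variance cost $O(L)$.

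For (c), split the array $b_ic_j$ at absolute value $\sqrt{\epsilon n}$. The large part has variance $o(\sigma_n^2)$ by \eqref{eq:var}. Apply (a) to the small part and let $\epsilon\downarrow0$.
\end{proof}

Fix a smooth probability density $w$ supported on $[1/2,1]$. The function $\int e^{\mathrm itx}w(t)\,dt$ of $x$ has an integrable derivative. Integration by parts therefore gives, for any $\xi$,
\begin{equation}\label{eq:test}
\Big|\int w(t)\big(\E_\pi e^{\mathrm it\xi}-e^{-t^2/2}\big)dt\Big|\lesssim d(\xi).
\end{equation}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:clt}}
Steps 1 and 2 prove the upper bound, and Steps 3--6 prove the lower bound.

\paragraph*{Step 1: Strata of size at least three}
In this step sums run over the strata of size at least three, $m$ is the smallest such size, and $\kappa=\kappa_n(m)$. Put
\[
L_r\equiv\sigma_n^{-r}\sum_sn_s^{-1}\sum_{i\in G_s}|\tilde b_i|^r\sum_{j\in G_s}|\tilde c_j|^r,\qquad
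B_s\equiv\sum_{i\in G_s}|\tilde b_i|^p,\qquad C_s\equiv\sum_{j\in G_s}|\tilde c_j|^q.
\]
By \eqref{eq:class}, $\sum_sB_s\lesssim n$ and $\sum_sC_s\lesssim n$. For $p\le r\le q$ it follows that $\sum_i|\tilde b_i|^r\lesssim n^{r/p}$ and $n_s^{-1}\sum_{j\in G_s}|\tilde c_j|^r\lesssim(n/m)^{r/q}$. Hence
\begin{equation}\label{eq:Lr}
L_r\lesssim\kappa^r\qquad(p\le r\le q).
\end{equation}
If $p\le3$, this gives $L_{\min\{q,3\}}\lesssim R_n(m)$.

Let $p>3$. H\"older's inequality, $L_2\le1$ and \eqref{eq:Lr} give $L_3\le L_p^{1/(p-2)}\lesssim\kappa^{p/(p-2)}$. With $g\equiv3/p+3/q$, Jensen's inequality also gives
\[
\sigma_n^3L_3\le\sum_sn_s^{1-g}B_s^{3/p}C_s^{3/q}.
\]
By H\"older's inequality the right side is $O(n)$ if $g\le1$, and $O(m^{1-g}n^g)$ if $g>1$. So $L_3\lesssim R_n(m)$. When there are no pairs, the upper bound now follows from Lemma \ref{lem:be}(b).

\paragraph*{Step 2: Pairs}
Suppose that some stratum is a pair, and define $r_0$ by $1/r_0=1/p+1/q$. If $r_0\le2$, then $R_n(2)\gtrsim1$ and there is nothing to prove. So let $r_0>2$, which forces $q>4$.

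A pair $s$ contributes $\pm e_s$ to $\sigma_nT^\pi$, with a fair random sign. Here $2e_s$ is the product of the absolute differences of the two scores within the pair. By H\"older's inequality, $\sum e_s^{r_0}\lesssim n$. We can therefore fix $K$ such that $\sum e_s^21(e_s>K)\le\lambda n/2$.

Remove the pairs with $e_s>K$. The remaining sum $W_0$ has variance $\sigma_0^2\ge\sigma_n^2/2$. In \eqref{eq:TYD}, the remaining pairs contribute $O(n^{-1/2})$ and the other strata contribute $O(L_3)$. By Step 1, replacing $W_0$ with an independent $\mathcal N(0,\sigma_0^2)$ variable changes the distribution function of $T^\pi$ by $O(\max_sR_n(n_s))$.

Next replace the removed terms $\pm e_s$, one at a time, with independent $\mathcal N(0,e_s^2)$ variables. The first three moments agree, and $x\mapsto\Phi((t\sigma_n-x)/\sigma_0)$ has fourth derivative $O(n^{-2})$ uniformly in $t$. By Taylor's formula the total change is at most a constant times
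\[
n^{-2}\sum e_s^4\lesssim n^{-2}(n^{4/r_0}+n)\lesssim R_n(2).
\]
The resulting law is standard normal, so the upper bound is proved.

\paragraph*{Step 3: Background scores}
In a stratum of size $n_s$, the \emph{background scores} are $b_i=c_i=1$ on $\lfloor n_s/2\rfloor$ units, $b_i=c_i=-1$ on equally many, and $0$ on the remaining unit if there is one. The contribution of such a stratum to $\sigma_nT^\pi$ is symmetric and integer-valued, with variance in $[n_s/2,2n_s]$.

Use background scores in all strata. Then \eqref{eq:class} holds. By Chebyshev's inequality, $\sigma_nT^\pi$ puts mass at least $3/4$ on at most $4\sigma_n+1$ integers. Since $\Delta_n$ is at least half the largest atom,
\begin{equation}\label{eq:lattice}
\Delta_n^*\gtrsim n^{-1/2}.
\end{equation}
This settles bounded $n$, so we assume from now on that $n$ is large.

Fix any stratum, let $m$ be its size, and put $\kappa=\kappa_n(m)$. It remains to show that $\Delta_n^*\gtrsim\min\{1,R_n(m)\}$. We change the scores in this stratum only. If $m\le n/2$, the other strata contribute a symmetric variable $W_0$ with variance in $[n/4,2n]$.

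\paragraph*{Step 4: A stratum with $3\le m\le n/2$}
Let $m_0\equiv\lfloor m/3\rfloor$. We claim that if integers $1\le k,l\le m_0$ and a number $0<y\le1$ satisfy
\begin{equation}\label{eq:feas}
y\le\kappa\,k^{-1/p}(m/l)^{1/q}\quad\text{and}\quad y^2kl/m\le1,
\end{equation}
then
\begin{equation}\label{eq:claim}
\Delta_n^*\gtrsim y^3kl/m.
\end{equation}

In the chosen stratum, set $b_i=h_1$ on $k$ units, $c_j=h_2$ on $l$ units, and all other scores to zero. Let $\eta\in(0,1)$ be a small absolute constant. By \eqref{eq:feas} we can take $0<h_1\le(n/k)^{1/p}$ and $0<h_2\le(n/l)^{1/q}$ with $h_1h_2=\eta y\sqrt n$. Then \eqref{eq:class} holds, and
\[
T^\pi=u(H-\E_\pi H)+W_0/\sigma_n,\qquad u\equiv h_1h_2/\sigma_n\le2\eta,
\]
where $H$ is hypergeometric. Its variance and third cumulant are
\[
V_2=\frac{kl(m-k)(m-l)}{m^2(m-1)}\in\Big[\frac{4kl}{9m},\frac{kl}m\Big],\qquad
V_3=V_2\frac{(m-2k)(m-2l)}{m(m-2)}\in\Big[\frac{V_2}9,V_2\Big].
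\]
In particular $\sigma_n^2\le3n$ and $u\asymp\eta y$.

Every hypergeometric law is the law of a sum of independent Bernoulli variables \citep{VM82}; see Section 1 of \cite{MS18} for this fact and for the cumulants. Expanding the logarithm of each Bernoulli characteristic function gives, for $0\le t\le1$,
\[
\log\E_\pi e^{\mathrm itu(H-\E_\pi H)}=-\frac{t^2u^2V_2}2-\mathrm i\,\frac{t^3u^3V_3}6+O(u^4V_2),
\]
with an absolute implied constant. Also $u^2V_2\le1$. For $\eta$ small and $t\in[1/2,1]$, this characteristic function thus has modulus at least $1/2$ and argument in $[-1,-c\,u^3V_2]$, where $c>0$ is absolute.

The characteristic function of $W_0/\sigma_n$ is real and at least $1-t^2/2\ge1/2$. Hence $-\operatorname{Im}\E_\pi e^{\mathrm itT^\pi}\gtrsim u^3V_2$ on $[1/2,1]$. Now \eqref{eq:test} gives \eqref{eq:claim}.

The following choices all satisfy \eqref{eq:feas}.
\begin{center}\small
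\begin{tabular}{lcccc}\toprule
Case & $k$ & $l$ & $y$ & Order of $y^3kl/m$\\\midrule
$\kappa\ge1$ & $1$ & $m_0$ & $1$ & $1$\\
$\kappa<1$, $q\le3$ & $1$ & $\min\{m_0,\lfloor m\kappa^q\rfloor\}$ & $1$ & $\kappa^q$\\
$\kappa<1$, $p\le3<q$ & $1$ & $m_0$ & $\kappa$ & $\kappa^3$\\
$\kappa<1$, $p>3$ & $\min\{m_0,\lfloor\kappa^{-2p/(p-2)}\rfloor\}$ & $m_0$ & $\kappa k^{-1/p}$ & $\kappa^3k^{1-3/p}$\\\bottomrule
\end{tabular}
\end{center}
In the second row $l\ge1$, because $m\kappa^q=n^{1+q/p-q/2}\ge1$. In the last row,
\[
\kappa^3k^{1-3/p}\asymp\min\{\kappa^{p/(p-2)},\kappa^3m^{1-3/p}\},
\]
and
\begin{equation}\label{eq:ident}
\kappa^3m^{1-3/p}=n^{-1/2}(n/m)^{3/p+3/q-1}.
\end{equation}
Together with \eqref{eq:lattice}, this gives $\Delta_n^*\gtrsim\min\{1,R_n(m)\}$ in every case.

\paragraph*{Step 5: A stratum with $m=2$}
Give the pair the scores $b=(h_1,0)$ and $c=(h_2,0)$, where $0<h_1\le n^{1/p}$, $0<h_2\le n^{1/q}$ and $h_1h_2=\min\{1,\kappa\}\sqrt n$. Then \eqref{eq:class} holds. The pair contributes $\pm u$ to $T^\pi$, where $u\asymp\min\{1,\kappa\}$ and $u^2\le1/2$.

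By Lemma \ref{lem:be}(a), replacing $W_0/\sigma_n$ with a $\mathcal N(0,1-u^2)$ variable costs $O(n^{-1/2})$. For $t\in[1/2,1]$ the resulting characteristic function satisfies
\[
\cos(tu)\,e^{-t^2(1-u^2)/2}\le e^{-t^2/2}e^{-t^4u^4/12}.
\]
By \eqref{eq:test}, $u^4\lesssim\Delta_n^*+n^{-1/2}$. Now \eqref{eq:lattice} gives $\Delta_n^*\gtrsim\min\{1,R_n(2)\}$.

\paragraph*{Step 6: A stratum with $m>n/2$}
If $p>3$, then $R_n(m)\lesssim n^{-1/2}$ and \eqref{eq:lattice} suffices. So let $p\le3$. Note that $\kappa\asymp n^{1/p-1/2}\to0$ and $R_n(m)\ge n^{-1/2}$.

Give one unit of the stratum, labelled $1$, the score $b_1=\eta n^{1/p}$, with $\eta$ small. Give the other $m-1$ units the background $b$-scores for size $m-1$. Let $l=\lfloor m\kappa^q\rfloor$ if $q\le3$, and $l=0$ otherwise. Set $c_j=1/\kappa$ on $l$ units, $c_j=1$ on $\lfloor m/3\rfloor$ further units, and $c_j=0$ on the rest.

The stratum mean and variance of $c$ tend to $1/3$ and $2/9$. For large $n$, therefore, \eqref{eq:class} holds and $\sigma_n^2\asymp n$. With $J\equiv\pi(1)$, we also have
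\[
\E_\pi\tilde c_J^3\asymp\E_\pi|\tilde c_J|^3\asymp1+l/(m\kappa^3).
\]
The variable $\xi\equiv b_1\tilde c_J/\sigma_n$ has mean zero, and $|\xi|\lesssim\eta$. Fixing $\eta$ small enough, Taylor's formula gives
\begin{equation}\label{eq:sin}
-\E_\pi\sin(t\xi)\gtrsim\kappa^3+l/m\asymp R_n(m),\qquad t\in[1/2,1].
\end{equation}

Given $J=j$, the remainder $T^\pi-\xi=\sigma_n^{-1}\sum_{i\ne1}b_i\tilde c_{\pi(i)}$ is symmetric, so its conditional characteristic function $\psi_j$ is real. The remainder is orthogonal to $\xi$ and thus has variance at most one. Hence $\E_\pi\psi_J(t)\ge1/2$ for $|t|\le1$.

Pick $j_0$ in the stratum with $c_{j_0}=0$. Exchanging $j$ and $j_0$ couples the two conditional laws and changes one summand. So $|\psi_j(t)-\psi_{j_0}(t)|\le|c_j|/\sigma_n$ for $|t|\le1$. It follows that $\psi_{j_0}(t)\ge1/3$ for large $n$, and
\[
\operatorname{Im}\E_\pi e^{\mathrm itT^\pi}=\E_\pi[\sin(t\xi)\psi_J(t)]
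=\psi_{j_0}(t)\,\E_\pi\sin(t\xi)+O\big(\E_\pi|\xi c_J|/\sigma_n\big).
\]
The error term is $O(\kappa n^{-1/2})=o(R_n(m))$. By \eqref{eq:sin} and \eqref{eq:test}, $\Delta_n^*\gtrsim R_n(m)$. This proves Theorem \ref{thm:main}.

\paragraph*{Step 7: Corollary \ref{cor:clt}}
Since $\kappa_n(\cdot)$ is decreasing, $\kappa_n(m_n)\to0$ implies $\max_sR_n(n_s)\to0$. If $\kappa_n(m_n)$ is bounded away from zero along a subsequence, then so is $R_n(m_n)$, by \eqref{eq:R} and \eqref{eq:ident}. Finally, $\kappa_n(m)^q=n^{1+q/p-q/2}/m$. \qed

\section{Proof of Theorem \ref{thm:as}}\label{app:as}
From now on $X_i\equiv b_i^2$ and $Y_i\equiv c_i^2$. Let $\theta\equiv2/p+2/q-1<1$.

\paragraph*{Step 1: The variance}
We show that $\liminf_n\sigma_n^2/n>0$ a.s.\ for every design. Clipping the scores to a large interval keeps them nondegenerate and cannot increase a within-stratum sum of squares. We may therefore assume that they are bounded.

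Write $\sigma_n^2=\sum_s(n_s-1)v_s^bv_s^c$, where $v_s^b,v_s^c$ are the sample variances in stratum $s$. The support of $(b_1,c_1)$ contains two points that differ in both coordinates, since otherwise one coordinate would be constant. So $\E[v_s^bv_s^c]>0$ for every stratum size. This expectation tends to $\V(b_1)\V(c_1)$ as the size grows. Hence $\E\sigma_n^2\gtrsim n$.

Changing one unit changes $\sigma_n^2$ by $O(1)$. The bounded differences inequality and the Borel--Cantelli lemma give $\sigma_n^2-\E\sigma_n^2=o(n)$ a.s.

\paragraph*{Step 2: Part (a)}
By Step 1 and Lemma \ref{lem:be}(c), it suffices to prove $Z_n(\epsilon)\conas0$ for each $\epsilon>0$. Fix $\delta\in(0,1)$. The moment assumptions imply that a.s., for all large $n$,
\begin{equation}\label{eq:max}
\max_{i\le n}X_i\le\delta n^{2/p},\qquad\max_{i\le n}Y_i\le\delta n^{2/q}.
\end{equation}
If $\theta\le0$, taking $\delta^2<\epsilon$ shows that $Z_n(\epsilon)=0$ eventually. So let $\theta>0$.

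H\"older's inequality gives $\E(X_1Y_1)^{1/(1+\theta)}<\infty$. By the Marcinkiewicz--Zygmund strong law, $\sum_{i\le n}X_iY_i=o(n^{1+\theta})=o(nm_n)$ a.s. The terms of $Z_n(\epsilon)$ with $i=j$ are thus negligible.

Fix $0<\omega<1-2/p$. Under \eqref{eq:max}, for large $n$, the inequality $X_iY_j>\epsilon n$ forces both factors to exceed $n^\omega$. Put
\[
X_i'\equiv X_i1(n^\omega<X_i\le\delta n^{2/p}),\qquad Y_j'\equiv Y_j1(n^\omega<Y_j\le\delta n^{2/q}),
\]
and $Q_s\equiv n_s^{-1}\sum_{i\ne j\in G_s}X_i'Y_j'$. It remains to bound $n^{-1}\sum_sQ_s$. Since $p,q>2$, there is $\eta>0$, independent of $\delta$, such that $\E X_1',\E Y_1'\le n^{-2\eta}$ for large $n$. Let $K\equiv\lceil4/\eta\rceil$.

We use Chernoff's bound in the following form: a sum of independent variables in $[0,B]$ with total mean $\mu$ exceeds $t$ with probability at most $(e\mu/t)^{t/B}$. It shows that, outside an event of probability $O(n^{-3})$, every stratum satisfies
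\[
\sum_{i\in G_s}X_i'\le n_sn^{-\eta}+K\delta n^{2/p},\qquad\sum_{j\in G_s}Y_j'\le n_sn^{-\eta}+K\delta n^{2/q}.
\]
By \eqref{eq:thr2}, these inequalities imply, for large $n$,
\[
Q_s\le n^{1-2\eta}+K(n^{2/p}+n^{2/q})+K^2\delta^2n^{1+\theta}/m_n\le B\equiv C\delta^2n,
\]
where $C$ does not depend on $\delta$.

The variables $\min\{Q_s,B\}$ are independent, with total mean at most $n^{1-4\eta}$. A second use of Chernoff's bound shows that their sum exceeds $KB$ with probability $O(n^{-3})$. By the Borel--Cantelli lemma, $\limsup_nZ_n(\epsilon)\le KC\delta^2$ a.s. Letting $\delta\downarrow0$ proves (a).

\paragraph*{Step 3: A sufficient condition for failure}
Let $b_1,c_1$ be independent with finite variances. Suppose that, for integers $N_k$ with $N_{k+1}>2N_k$,
\begin{equation}\label{eq:fail}
\limsup_{k\to\infty}\frac{\max_{i\le N_k}X_i\,\max_{j\le N_k}Y_j}{N_k\,m_{2N_k}}=\infty
\end{equation}
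with positive probability. By the Hewitt--Savage law, \eqref{eq:fail} then holds a.s. We construct a design with $m_n\le n_s<2m_n$ and $\limsup_n\Delta_n\ge1/4$ a.s.

For each $n$ fix stratum sizes in $[m_n,2m_n)$ that sum to $n$. Assign the units to these strata uniformly at random, independently over $n$ and independently of the data. Condition on data that satisfy \eqref{eq:fail} and $\sum_{i\le n}(X_i+Y_i+X_iY_i)=O(n)$. Constants in this step may depend on these data.

Restrict $k$ to a subsequence along which the ratio in \eqref{eq:fail} diverges, and let $i,j\le N_k$ attain the two maxima. For large $k$ we have $i\ne j$, and
\[
X_jY_i=(X_iY_i)(X_jY_j)/(X_iY_j)=O(N_k).
\]
For $N_k<n\le2N_k$, the units $i$ and $j$ share a stratum with probability at least $1/n$. Given that they do, any other pair of distinct units shares a stratum with probability at most $2m_n/(n-3)$. So the conditional expectation of
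\[
F_n\equiv\sum_s\frac1{n_s}\sum_{\substack{i',j'\in G_s\\(i',j')\ne(i,j)}}X_{i'}Y_{j'}
\]
is at most $Cn$. By Markov's inequality, the event that $i$ and $j$ share a stratum and $F_n\le2Cn$ has probability at least $1/(2n)$. These events are independent, and their probabilities sum to at least $1/4$ for each $k$. Almost surely, infinitely many of them occur.

When one occurs, with $i,j\in G_s$, we have
\[
\sigma_nT^\pi=b_ic_j\{1(\pi(i)=j)-1/n_s\}+W',\qquad\V_\pi W'\le2F_n=O(n),
\]
by \eqref{eq:var}. The first term has variance at least $X_iY_j/(4m_{2N_k})$, which is of larger order than $n$. Along these $n$, therefore, $T^\pi$ is within $o(1)$ in $L^2(P^\pi)$ of a variable that takes two values. It then puts mass at least $1/2-o(1)$ on an interval of length $o(1)$, and so $\limsup_n\Delta_n\ge1/4$.

By Fubini's theorem, almost every realization of the stratifications is a design for which this holds for almost all data.

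\paragraph*{Step 4: Part (b)}
If \eqref{eq:thr2} fails, then $\theta>0$. Since $m_n$ is nondecreasing, we can choose $N_1\ge4$ and $N_{k+1}>2N_k$ such that $m_{2N_k}\le8^{-k}N_k^\theta$. Let $b_1=(2^{-k}N_k)^{1/p}$ with probability $1/N_k$ for each $k\ge1$, and $b_1=0$ otherwise. Define $c_1$ independently in the same way, with $q$ in place of $p$. Then $\E|b_1|^p=\E|c_1|^q=1$.

With probability at least $(1-e^{-1})^2$, the $k$th values of both scores occur among the first $N_k$ units. In that case the ratio in \eqref{eq:fail} is at least $8^k2^{-k(1+\theta)}\ge2^k$. So \eqref{eq:fail} has positive probability, and Step 3 applies. \qed

\section{Proof of Theorem \ref{thm:prob}}
For (a), independence gives $\E Z_n(\epsilon)=\E[X_1Y_11(X_1Y_1>\epsilon n)]\to0$. Step 1 of Appendix \ref{app:as} and Lemma \ref{lem:be}(c), applied along subsequences, give $\Delta_n\conp0$.

We turn to (b). Summing over dyadic intervals shows that $\E X_1^r$ and $\E Y_1^r$ are finite for all $0<r<1$. By independence, so is $\E(X_1Y_1)^r$. Put $D_n\equiv A_1A_2\,n(\log n)^{\beta+\gamma}$ and
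\[
J(a,h)\equiv\int_0^a\!\!\int_0^a1(u+u'\le h)\,d(u^\beta)\,d(u'^\gamma).
\]
The function $J$ is continuous, and $v=J(1,1)/J(1,1+\alpha)$.

Consider the image of the measure $X_1\,dP/(A_1(\log n)^\beta)$ under $\log X_1/\log n$. By assumption its distribution function converges to $u_+^\beta$. The same holds for $Y_1$ with $\gamma$. Weak convergence of the product measures gives, for $a,h>0$,
\begin{equation}\label{eq:mean}
nD_n^{-1}\E\big[X_1Y_11(X_1\le n^a,\ Y_1\le n^a,\ X_1Y_1\le n^h)\big]\to J(a,h).
\end{equation}

\paragraph*{Step 1: Sums of squared products}
We claim that, for $0<h\le\infty$,
\begin{equation}\label{eq:Q}
D_n^{-1}Q(h)\conp J(1,\min\{h,1+\alpha\}),\qquad Q(h)\equiv\sum_s\frac1{n_s}\sum_{i,j\in G_s}X_iY_j1(X_iY_j\le n^h).
\end{equation}
For small $\epsilon>0$, let $Q^\pm$ be the part of $Q(h)$ in which $X_i,Y_j\le n^{1\pm\epsilon}$ and $X_iY_j\le n^{1+\alpha\pm\epsilon}$. There are $n$ units and $n^{1+\alpha+o(1)}$ within-stratum products. Markov's inequality with $r$ close to $1$ therefore gives $P(Q(h)\ne Q^+)\to0$.

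By \eqref{eq:mean},
\[
D_n^{-1}\E Q^\pm\to J(1\pm\epsilon,\min\{h,1+\alpha\pm\epsilon\}).
\]
Since $Q^-\le Q^+$ and $J$ is continuous, it remains to show that $\V Q^-=o(D_n^2)$.

Write $Q^-=\sum f_{ij}$, where $f_{ij}\ge0$ is a function of $(X_i,Y_j)$ and $f_{ij}\le n^{1-\epsilon+o(1)}$. The terms $f_{ij}$ and $f_{i'j'}$ are independent unless $i=i'$ or $j=j'$. Moreover,
\[
\E\Big[\sum_{j'\ne j}f_{ij'}\,\Big|\,X_i,Y_j\Big]\le n^{1-\epsilon}\E[Y_11(Y_1\le n)]=n^{1-\epsilon+o(1)},
\]
and likewise for the sum over $i'\ne i$. Thus $\V Q^-\le n^{1-\epsilon+o(1)}\E Q^-=o(D_n^2)$, which proves \eqref{eq:Q}.

\paragraph*{Step 2: Centering is negligible}
Let $x^{(h)}_{ij}\equiv b_ic_j1(X_iY_j\le n^h)$, and let $\hat b_s,\hat c_s$ be the stratum means of $|b_i|,|c_j|$. The row and column means of $x^{(h)}$ are bounded in absolute value by $|b_i|\hat c_s$ and $|c_j|\hat b_s$. Omitting $\Pi$ from the variance formula in \eqref{eq:var} therefore changes it by at most
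\[
2\sum_s\Big(\hat c_s^2\sum_{i\in G_s}X_i+\hat b_s^2\sum_{j\in G_s}Y_j\Big).
\]
With probability tending to one, all $X_i,Y_j\le n^2$. After truncation at this level,
\[
\E\hat c_s^2\le(\E|c_1|)^2+O((\log n)^\gamma/n_s)=O(1),
\]
and likewise for $\hat b_s$. By independence, the change is $O_p(n(\log n)^\beta+n(\log n)^\gamma)=o_p(D_n)$. Since $\min_sn_s\to\infty$, we obtain from \eqref{eq:Q} that
\begin{equation}\label{eq:varh}
D_n^{-1}\V_\pi W(x^{(h)})\conp J(1,\min\{h,1+\alpha\}).
\end{equation}
Taking $h=\infty$ gives $\sigma_n^2/D_n\conp J(1,1+\alpha)$.

\paragraph*{Step 3: Completing the proof}
For $0<\epsilon<\alpha$, write $\sigma_nT^\pi=W_1+W_2+W_3$, where
\[
W_1\equiv W(x^{(1-\epsilon)}),\quad W_2\equiv W(x^{(1+\epsilon)}-x^{(1-\epsilon)}),\quad W_3\equiv W(x^{(\infty)}-x^{(1+\epsilon)}).
\]
The entries in $W_1$ are at most $n^{(1-\epsilon)/2}$ in absolute value. By Lemma \ref{lem:be}(a) and \eqref{eq:varh}, the permutation law of $W_1/\sigma_n$ converges in probability to the centered normal law with variance $J(1,1-\epsilon)/J(1,1+\alpha)$. By \eqref{eq:var} and \eqref{eq:Q},
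\[
D_n^{-1}\V_\pi W_2\le2\{J(1,1+\epsilon)-J(1,1-\epsilon)\}+o_p(1).
\]
Finally, for $r$ close enough to $1$,
\[
\E|W_3|\le2n\E\big[|b_1c_1|1(X_1Y_1>n^{1+\epsilon})\big]\lesssim n^{1-(1+\epsilon)(r-1/2)}=o(\sqrt n).
\]
Letting $\epsilon\downarrow0$ shows that the permutation law of $T^\pi$ converges weakly, in probability, to $\mathcal N(0,v)$. The limit is continuous, so the distribution functions converge uniformly. \qed

\section{Proof of Corollary \ref{cor:student}}
Let $m=m_n=\lceil n^\alpha\rceil$. The positive statements in (a) follow from Theorems \ref{thm:prob}(a) and \ref{thm:as}(a), with $p=q$ slightly below $\nu$. The maximum of $N$ squared $t_\nu$ variables is of exact order $N^{2/\nu}$ in probability. If $4/\nu>1+\alpha$, then \eqref{eq:fail} holds with $N_k=3^k$, and Step 3 of Appendix \ref{app:as} gives the negative statement.

The positive statement in (b) follows from the strong law and the upper bound in Theorem \ref{thm:main}, with $4-2\alpha<p=q<\nu$.

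Now let $\nu<4-2\alpha$. Let $i_0$ maximize $|b_i|$, and let $\zeta$ be the $(m+1)$th largest $|c_j|$. In probability, $|b_{i_0}|$ and $\zeta$ are of exact orders $n^{1/\nu}$ and $(n/m)^{1/\nu}$. For large $n$, form one stratum from $i_0$ and the $m$ units with $|c_j|>\zeta$, and a second from all other units.

Given $\zeta$, these $m$ values of $c_j/\zeta$ form an i.i.d.\ sample. As $\zeta\to\infty$ its law converges, with all moments of order below $\nu$, to the symmetric Pareto law with $P(|\xi|>x)=x^{-\nu}$ for $x\ge1$. The empirical law and its first two moments therefore converge in probability. The additional value $c_{i_0}=O_p(1)$ does not affect this.

The term $b_{i_0}\tilde c_{\pi(i_0)}$ of $\sigma_nT^\pi=\sum_ib_i\tilde c_{\pi(i)}$ thus has variance of order $b_{i_0}^2\zeta^2$. This is of order $n^{(4-2\alpha)/\nu}$, which exceeds $n$ by a power. By \eqref{eq:var} and the independence of $b$ and $c$, the remaining terms together have variance $O_p(m\zeta^2+n)$. This is negligible, because $\alpha<2-\nu/2\le2/\nu$. Hence $\sigma_n^2/n\conp\infty$, and the limit law of $T^\pi$ is the standardized symmetric Pareto law. \qed

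\section{Proof of Proposition \ref{prop:size}}
Part (a) follows from Corollary \ref{cor:clt}. In (b), Chebyshev's inequality gives the upper bound $1/z^2$.

For the lower bound, let $k$ be the largest integer with $f_n\equiv2k/m_n<1/z^2$. Then $f_n\to1/z^2$. In a smallest stratum, give one unit the score $b_i=n^{1/p}$. In the same stratum, set $c_j=zn^{1/2-1/p}$ on $k$ units and $c_j=-zn^{1/2-1/p}$ on $k$ others. Set all remaining scores to zero. Then
\[
n^{-1}\sum_i|b_i|^p=1,\qquad n^{-1}\sum_j|c_j|^q\le z^q\kappa_n(m_n)^{-q}\to0,\qquad\sigma_n^2/n=z^2f_n\to1,
\]
so \eqref{eq:class} holds for large $n$. With probability $f_n$ we have $|T^\pi|=f_n^{-1/2}>z$. \qed

\end{document}
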